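# A one-variable proof of the formula for the Fréchet subdifferential of a difference of two functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amahroq, Penot and Syam proved that $\partial^F(g-h)(\bar x)$ is the star-difference of $\partial^Fg(\bar x)$ and $\partial^Fh(\bar x)$ when $g$ and $h$ are approximately starshaped at $\bar x$ and $\partial^Fh$ is gap-continuous at $\bar x$. We prove this theorem directly from the definitions, by estimating the initial slope of one function of a real variable. Under the same assumptions, the same estimate gives the formula for approximate Fréchet subdifferentials. An example in $\ell^2$ shows that the latter formula can fail if gap-continuity is required only of $\partial^F_\lambda h$ for some $\lambda>0$.

**Mathematics Subject Classifications:** 26B25, 49J52, 90C26

**Keywords:** approximately starshaped function, blunt minimizer, d.c. function, Fréchet subdifferential, gap-continuity, star-difference.

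## 1 Introduction.

Optimality conditions for a difference $f=g-h$ are usually obtained by comparing subdifferentials of $g$ and $h$. For convex $g$ and $h$, Hiriart-Urruty [4] described the global minimizers of $f$ through Fenchel $\varepsilon$-subdifferentials, and Martínez-Legaz and Seeger [5] found the corresponding calculus rule. For local questions, Penot [7] observed the inclusion
$$\partial^Ff(\bar x)\subset\partial^Fg(\bar x)\boxminus\partial^Fh(\bar x).$$

The main theorem of Amahroq, Penot and Syam [1, Theorem 3.1] states that equality holds if $g$ and $h$ are approximately starshaped at $\bar x$ and $\partial^Fh$ is gap-continuous at $\bar x$. Their proof rests on a preliminary lemma, [1, Lemma 2.1(a)]. It consists of two subgradient inequalities, one at each end of a segment $[\bar x,x]$. Each is obtained by its own passage to the limit and holds uniformly over the subgradients. Penot [9] and Boţ and Nechita [3] later treated the directional (Dini–Hadamard) subdifferential. The same pair of inequalities appears in that setting as [3, Lemma 6].

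The aim of this note is to do without that lemma. We let $g$ and $h$ traverse the segment in opposite directions:
$$\varphi(t):=g(\bar x+tv)+h(x-tv),\qquad v:=x-\bar x .$$
The increment of the *difference* $f$ then becomes the increment of a *sum*, since $f(x)-f(\bar x)=\varphi(1)-\varphi(0)$. For convex $g$ and $h$, the function $\varphi$ is convex, and the theorem comes down to the inequality $\varphi'(0_+)\le\varphi(1)-\varphi(0)$. The general case only adds an error $2\varepsilon\|v\|$.

The proof in Section 3 thus uses one pair of subgradients, one limit and no auxiliary result. The original proof is already short and draws on the same elementary inequalities, so the saving is modest in absolute terms. Section 4 applies the same estimate to approximate subdifferentials and corrects [1, Theorem 5.1]. Section 5 recovers the optimality conditions of [1, Theorem 6.1].

Our comparisons and numbered references to [1] concern its HAL preprint. We have not compared our argument with the journal version of [1] or with the full text of [9].

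## 2 Preliminaries.

Throughout, $E$ is a real normed space, $B^*$ is the closed unit ball of its dual $E^*$, and $\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$. Neither completeness nor lower semicontinuity is needed. As in [1], $(+\infty)-(+\infty)=+\infty$.

Let $\alpha\ge0$ and let $k$ be a function finite at $x$. The *Fréchet $\alpha$-subdifferential* $\partial^F_\alpha k(x)$ consists of the $x^*\in E^*$ such that
$$k(x+u)-k(x)\ge\langle x^*,u\rangle-\alpha\|u\|-o(\|u\|)\qquad(u\to0).\tag{2.1}$$
It is empty when $k(x)$ is not finite, and $\partial^F:=\partial^F_0$. Adding two inequalities of the form (2.1) gives
$$\partial^F_\alpha k(x)+\partial^F_\beta l(x)\subset\partial^F_{\alpha+\beta}(k+l)(x).\tag{2.2}$$
In particular, $\partial^Fk(x)+\beta B^*\subset\partial^F_\beta k(x)$. The *star-difference* of $C,D\subset E^*$ is
$$C\boxminus D:=\{x^*\in E^*:x^*+D\subset C\}.$$

The next two notions come from [6] and [8], respectively.

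**Definition 2.1** *A function $k:E\to\mathbb R_\infty$, finite at $\bar x$, is approximately starshaped at $\bar x$ if, for each $\varepsilon>0$, all $x$ in some neighborhood of $\bar x$ satisfy*
$$k((1-t)\bar x+tx)\le(1-t)k(\bar x)+tk(x)+\varepsilon t(1-t)\|x-\bar x\|\qquad(0<t<1).\tag{2.3}$$

**Definition 2.2** *A multimap $F:E\rightrightarrows E^*$ is gap-continuous at $\bar x$ if, for each $\varepsilon>0$ and all $x$ in some neighborhood of $\bar x$, there are $z^*\in F(x)$ and $\bar z^*\in F(\bar x)$ with $\|z^*-\bar z^*\|\le\varepsilon$.*

## 3 The Fréchet subdifferential of a difference.

**Theorem 3.1** ([1, Theorem 3.1]) *Let $g,h:E\to\mathbb R_\infty$ be approximately starshaped at $\bar x$, let $\partial^Fh$ be gap-continuous at $\bar x$, and let $f:=g-h$. Then*
$$\partial^Ff(\bar x)=\partial^Fg(\bar x)\boxminus\partial^Fh(\bar x).$$

**Proof.** By gap-continuity, $h$ has subgradients at all points near $\bar x$, so it is finite there. Hence $g=f+h$ near $\bar x$, and (2.2) gives the inclusion $\subset$.

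Conversely, let $x^*+\partial^Fh(\bar x)\subset\partial^Fg(\bar x)$ and let $\varepsilon>0$. For every $x$ near enough to $\bar x$, (2.3) holds for $g$ and $h$, and there are $z^*\in\partial^Fh(x)$ and $\bar z^*\in\partial^Fh(\bar x)$ with $\|z^*-\bar z^*\|\le\varepsilon$. Fix such an $x$ and put
$$v:=x-\bar x,\qquad\varphi(t):=g(\bar x+tv)+h(x-tv).$$
Then $\varphi(0)$ is finite and $\varphi(1)-\varphi(0)=f(x)-f(\bar x)$, possibly $+\infty$. Adding (2.3) for $g$ at $t$ and for $h$ at $1-t$ gives
$$\varphi(t)-\varphi(0)\le t\big(f(x)-f(\bar x)+2\varepsilon\|v\|\big)\qquad(0<t<1).\tag{3.1}$$
Since $x^*+\bar z^*\in\partial^Fg(\bar x)$ and $z^*\in\partial^Fh(x)$, we also have
$$\varphi(t)-\varphi(0)\ge t\langle x^*+\bar z^*-z^*,v\rangle-o(t)\qquad(t\to0_+).\tag{3.2}$$
Dividing by $t$ and letting $t\to0_+$ yields $f(x)-f(\bar x)\ge\langle x^*,v\rangle-3\varepsilon\|v\|$. Thus $x^*\in\partial^Ff(\bar x)$. □

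**Remark.** The closeness of $z^*$ and $\bar z^*$ enters only through $\langle z^*-\bar z^*,v\rangle\le\varepsilon\|v\|$, so this one-sided condition can replace gap-continuity. That weakening is not ours. As we recall it, it is the approximate pseudo-dissipativity of [9].

None of the three assumptions can be deleted. In each example below, $\bar x=0$ and $0$ lies in the star-difference but not in $\partial^Ff(0)$. Example 4.1 deals with gap-continuity. We write $(e_n)$ for the canonical basis of $\ell^2$.

**Example 3.1** (the assumption on $g$). On $\ell^2$, let $h:=\|\cdot\|$, and let $g$ agree with $h$ except that $g(e_n/n):=0$ for all $n$. Since $\emptyset\ne\partial^Fh(x)\subset B^*=\partial^Fh(0)$ for every $x$, the multimap $\partial^Fh$ is gap-continuous at $0$. Every $z^*\in B^*$ satisfies $\langle z^*,e_n\rangle\to0$, so $B^*\subset\partial^Fg(0)$. However, $f(e_n/n)=-\|e_n/n\|$.

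**Example 3.2** (the starshapedness of $h$). On $\mathbb R$, let $g(x):=\frac12\max(x,0)$. Let $h:=0$ on $(-\infty,0]$ and $h:=2^j$ on $(2^j,2^{j+1}]$ for $j\in\mathbb Z$. Every point is a local minimizer of $h$, so $0\in\partial^Fh(x)$ for all $x$ and gap-continuity holds. Also, $\partial^Fh(0)=[0,\frac12]=\partial^Fg(0)$. However, $f(x)=-x/6$ at the points $x=3\cdot2^j$.

## 4 Approximate Fréchet subdifferentials of a difference.

To pass to approximate subdifferentials, only the lower estimate (3.2) has to be adjusted.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, for all $\alpha,\lambda\ge0$,*
$$\partial^F_\alpha f(\bar x)=\partial^F_{\alpha+\lambda}g(\bar x)\boxminus\partial^F_\lambda h(\bar x).\tag{4.1}$$

**Proof.** The inclusion $\subset$ again follows from (2.2). Let $x^*$ belong to the right-hand side, and take $\varepsilon,x,v,z^*,\bar z^*,\varphi$ as in the proof of Theorem 3.1. By the Hahn–Banach theorem, choose $b^*\in B^*$ with $\langle b^*,v\rangle=\|v\|$. Then $\bar z^*+\lambda b^*\in\partial^F_\lambda h(\bar x)$, so $x^*+\bar z^*+\lambda b^*\in\partial^F_{\alpha+\lambda}g(\bar x)$. The terms in $\lambda$ cancel in (2.1) for $u=tv$, and we get
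$$\varphi(t)-\varphi(0)\ge t\big(\langle x^*+\bar z^*-z^*,v\rangle-\alpha\|v\|\big)-o(t).$$
Comparison with (3.1) gives $f(x)-f(\bar x)\ge\langle x^*,v\rangle-(\alpha+3\varepsilon)\|v\|$. □

In [1, Theorem 5.1], formula (4.1) is asserted when $\partial^F_\lambda h$, rather than $\partial^Fh$, is gap-continuous at $\bar x$ for some $\lambda>0$. The argument there applies Theorem 3.1 with $h+\lambda\|\cdot-\bar x\|$ in place of $h$. The Fréchet subdifferential of this function equals $\partial^F_\lambda h$ at $\bar x$, but generally not at nearby points, and the assertion is in fact false. The counterexample uses a convex function of a familiar type, Gâteaux but not Fréchet differentiable at a point (see [2] for this phenomenon).

**Example 4.1.** On $\ell^2$, let $g:=0$ and $h(x):=\sup_n(x_n-1/n)$. The function $h$ is convex, $1$-Lipschitz and nonnegative, with $h(0)=0$. If $v$ has finite support, then $h(tv)=0$ for small $t>0$. By the density of such $v$ and the nonnegativity of $h$,
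$$\partial^F_\mu h(0)=\mu B^*=\partial^F_\mu g(0)\qquad(\mu\ge0).$$
Hence $0\in\partial^F_\mu g(0)\boxminus\partial^F_\mu h(0)$ for every $\mu\ge0$.

At any $x$, the continuous convex function $h$ has a subgradient $z^*\in B^*$, and $z^*/2$ belongs to both $\partial^F_{1/2}h(x)$ and $\partial^F_{1/2}h(0)$. So $\partial^F_{1/2}h$ is gap-continuous at $0$. Nevertheless,
$$\frac{f(e_n/\sqrt n)}{\|e_n/\sqrt n\|}=-1+\frac1{\sqrt n}\longrightarrow-1 .$$
Therefore $0\notin\partial^F_\beta f(0)$ for every $\beta<1$, and (4.1) fails for $\alpha=0$.

**Remark.** If $g,h$ are approximately starshaped at $\bar x$ and only $\partial^F_\lambda h$ is gap-continuous there, one still has
$$\partial^F_{\alpha+\lambda}g(\bar x)\boxminus\partial^F_\lambda h(\bar x)\subset\partial^F_{\alpha+2\lambda}f(\bar x).$$
Indeed, choose $z^*\in\partial^F_\lambda h(x)$ and $\bar z^*\in\partial^F_\lambda h(\bar x)$ in the proof of Theorem 3.1. This lowers the right-hand side of (3.2) by $t(\alpha+2\lambda)\|v\|$ and leaves (3.1) unchanged. Example 4.1, with $\alpha=0$ and $\lambda=1/2$, shows that the factor $2$ cannot be reduced.

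## 5 Application to optimality conditions.

Following [1], call $\bar x$ a *local $\varepsilon$-blunt minimizer* of $f$ if $f(x)\ge f(\bar x)-\varepsilon\|x-\bar x\|$ for all $x$ near $\bar x$. The characterization of such points in [1] assumes gap-continuity of $\partial^Fh$ itself, so Example 4.1 does not affect it.

**Corollary 5.1** ([1, Theorem 6.1]) *Under the assumptions of Theorem 3.1, the following are equivalent:*

*i) $\partial^Fh(\bar x)\subset\partial^Fg(\bar x)$;*

*ii) $0\in\partial^Ff(\bar x)$;*

*iii) $\bar x$ is a local $\varepsilon$-blunt minimizer of $f$ for every $\varepsilon>0$;*

*iv) $\partial^F_\lambda h(\bar x)\subset\partial^F_\lambda g(\bar x)$ for some $\lambda>0$;*

*v) $\partial^F_\lambda h(\bar x)\subset\partial^F_\lambda g(\bar x)$ for every $\lambda>0$.*

**Proof.** Assertion iii) restates ii). For each $\lambda\ge0$, formula (4.1) with $\alpha=0$ shows that ii) is equivalent to $\partial^F_\lambda h(\bar x)\subset\partial^F_\lambda g(\bar x)$. □
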